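# A short proof of the clique facets of the maximum $k$-balanced subgraph polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G$ be a signed graph without parallel edges and let $k\ge 2$. Figueiredo, Frota and Labbé gave a representatives formulation for the maximum $k$-balanced subgraph problem and a partial description of its polytope, whose main facets come from negative and positive cliques. We derive all their facet results from one criterion. The variables are arranged in a rooted tree, and the criterion follows from inclusion–exclusion for two paths of that tree. The argument gives necessary and sufficient conditions for both clique families. It also shows that two of the original statements need correction: the negative-clique condition is sufficient but not necessary, and the positive-clique conditions lack a hypothesis, which we prove to be necessary. Short validity proofs for the remaining families complete the account.

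*Keywords:* Signed graph; Balanced graph; Representatives formulation; Clique inequality; Facet.

## 1. Introduction

Let $G=(V,E,s)$ be a *signed graph*, that is, a simple undirected graph on $V=\{1,\dots,n\}$ whose edges are split by $s:E\to\{+,-\}$ into a set $E^+$ of positive edges and a set $E^-$ of negative edges. We call $G$ *$k$-balanced* when $V$ can be divided into at most $k$ clusters so that no negative edge lies inside a cluster and no positive edge joins two clusters.

**Definition 1.1** ($k$-MBS problem). Given $G$ and $k$, the *maximum $k$-balanced subgraph problem* asks for a largest vertex set that induces a $k$-balanced subgraph.

Balance was formalized by Cartwright and Harary [5] and extended to several clusters by Davis [6]. Barahona and Mahjoub [1] studied the polytope of the case $k=2$. For general $k$, Figueiredo, Frota and Labbé [7] adapted the asymmetric representatives model of vertex coloring [3] and built a branch-and-cut algorithm on it.

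The main theoretical result of [7] is a partial description of the associated polytope. It is stated as a sequence of lemmas, and its central part is the pair of facet results for negative and positive cliques [7, Lemmas 3.6 and 3.7]. There, validity is proved by induction and rounding. The facet property is proved separately for each family, by determining the coefficients of an unknown equation class by class, and positive cliques require a table of twelve classes. We know of no later proof.

Facets arising from pairwise conflicts have a long history. Padberg [9] showed that maximal cliques give facets of the stable set polytope. Johnson and Padberg [8] extended this to systems that contain implications as well as conflicts, and Sewell [10] reduced such systems to stable set problems. Boland et al. [2] obtained clique facets for the precedence constrained knapsack problem. For vertex coloring, Campos et al. [4] identified the representatives polytope with a stable set polytope. Our Theorem 3.3 is a criterion of the kind found in [2, 8], for implications that form a tree, and the idea of such a criterion belongs to those works. None of their results is used in the proofs.

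In this paper, we give a short direct proof of that criterion for the $k$-MBS polytope with $k\ge2$, and deduce from it every facet result of [7]. Validity of the clique inequalities becomes immediate, and no coefficients have to be computed. Two assertions of [7] are false as printed, as a graph on three vertices shows, so we prove their exact forms.

- The sufficient condition for negative cliques holds as printed. It becomes necessary once maximality is restricted to the vertices that the chosen representative can represent (Theorem 3.6).
- Under the printed conditions for positive cliques, the inequality defines a facet if and only if it contains the variable $x^j_j$ of every clique vertex $j$. We also settle the cases in which the printed conditions fail (Theorem 3.7).

Thus the positive-clique statement of [7] is proved in every instance in which it is true. We also reprove the validity of all the other families of [7].

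We close the section with some notation. An edge with ends $i$ and $j$ is written $ij$. A *positive* (*negative*) *clique* is a vertex set in which every two vertices are joined by a positive (negative) edge. For a vector $x$ and an index set $Q$, we put $x(Q)=\sum_{a\in Q}x_a$. The componentwise maximum of $x$ and $y$ is $x\vee y$.

## 2. Integer formulation

We recall the model of [7]. Define the arc sets
$$A=\{(i,j)\mid i<j,\ ij\notin E^-\},\qquad A^0=A\cup\{(i,i)\mid i\in V\},$$
and let $m=|A|$. An arc $(i,j)\in A^0$ has *tail* $i$ and *head* $j$, and it is a *loop* if $i=j$. Put $O(j)=\{i\mid (i,j)\in A^0\}$ and $D(i)=\{j\mid (i,j)\in A^0\}$. Each arc $a=(i,j)\in A^0$ carries a variable, written $x_a$ or $x^i_j$. The model is

$$
\begin{aligned}
\text{Maximize}\quad & x(A^0) && &&(1)\\
\text{subject to}\quad & \textstyle\sum_{i\in O(j)}x^i_j\le 1, && j\in V, &&(2)\\
& \textstyle\sum_{i\in V}x^i_i\le k, && &&(3)\\
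& x^i_j\le x^i_i, && (i,j)\in A, &&(4)\\
& x^p_i+x^p_j\le x^p_p, && ij\in E^-,\ p\in O(i)\cap O(j), &&(5)\\
& x^p_i+x^q_j\le 1, && ij\in E^+,\ p\in O(i),\ q\in O(j)\setminus\{p\}, &&(6)\\
& x\in\{0,1\}^{A^0}. && &&(7)
\end{aligned}
$$

Read $x^i_j=1$ as saying that $j$ lies in a cluster whose least vertex, its *representative*, is $i$. By (2)–(4), a solution describes at most $k$ disjoint clusters. Constraints (5) exclude negative edges inside a cluster, and constraints (6) exclude positive edges between clusters. Conversely, every family of clusters with these properties gives a solution. A vertex is *covered* if it belongs to a cluster.

## 3. Polyhedral study

From now on $k\ge2$, and $P_{G,k}\subseteq\mathbb R^{n+m}$ is the convex hull of the solutions of (2)–(7). Unlike [7], we do not require $G$ to be connected.

Arrange the arcs in a tree $T$ with an additional root $r$. The children of $r$ are the loops, and the children of $(i,i)$ are the arcs $(i,j)\in A$. A node is *below* another if it is a proper descendant of it. We use the convention $x_r=1$. Then (4) gives $x_a\le x_t$ whenever $a$ is below $t$.

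For a node $a$, let $v_a\in\{0,1\}^{A^0}$ be the incidence vector of the arcs on the path of $T$ from $r$ to $a$. Thus $v_r=0$ is the empty solution, and $v_{(i,j)}$ is the solution whose only cluster is $\{i,j\}$.

**Lemma 3.1.** *The points $v_a$, $a\in A^0\cup\{r\}$, affinely span $\mathbb R^{n+m}$. In particular, $P_{G,k}$ is full-dimensional.*

*Proof.* If $c$ is the parent of $a$, then $v_a-v_c$ is the unit vector of coordinate $a$. □

Call two arcs $(i,j)$ and $(p,q)$ *compatible* if

- (C1) $i=p$ and $jq\notin E^-$, or
- (C2) the sets $\{i,j\}$ and $\{p,q\}$ are disjoint and no positive edge joins them.

Otherwise they *conflict*. In particular:

> ($*$) Arcs with different tails conflict if their heads are equal or are joined by a positive edge.

**Lemma 3.2.** *If $a$ and $b$ are compatible, then $v_a\vee v_b$ is a solution. If they conflict, no solution has $x_a=x_b=1$.*

*Proof.* Let $a=(i,j)$ and $b=(p,q)$. Under (C1), $v_a\vee v_b$ is the solution with the single cluster $\{i,j,q\}$. Under (C2), it is the solution with the clusters $\{i,j\}$ and $\{p,q\}$, which is allowed since $k\ge2$. If a solution has $x_a=x_b=1$, the two pairs lie in one cluster, which gives (C1), or in two clusters, which gives (C2). □

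All facet proofs in this paper rest on the next result.

**Theorem 3.3** (Conflict inequality). *Let $t$ be a node of $T$ and let $Q$ be a possibly empty set of pairwise conflicting arcs below $t$. The inequality*
$$x(Q)\le x_t \tag{8}$$
*is valid for $P_{G,k}$. It defines a facet if and only if every arc $b\notin Q$ below $t$ has a* witness, *that is, an arc of $Q$ that is compatible with $b$ and is not below $b$.*

*Proof.* In a solution, at most one arc of $Q$ has value $1$, and if one does, then $x_t=1$. Hence (8) is valid. Let $F$ be the face it defines and let $L$ be the affine hull of $F\cup\{v_t\}$. Since (8) is strict at $v_t$, we have $\dim L=\dim F+1$. So $F$ is a facet if and only if $L=\mathbb R^{n+m}$.

Suppose that the witnesses exist. By Lemma 3.1, it suffices to show that $v_b\in L$ for every node $b$, and we use induction on the depth of $b$. The case $b=t$ holds by definition. If $b\in Q$, both sides of (8) equal $1$ at $v_b$. If $b\ne t$ is not below $t$, both sides equal $0$. In the remaining case $b$ has a witness $a$. The solution $v_a\vee v_b$ lies in $F$, because its coordinate $a$ equals $1$. Let $c$ be the last common node of the paths from $r$ to $a$ and to $b$. Then
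$$v_b=(v_a\vee v_b)-v_a+v_c .$$
Since $a\neq b$ is not below $b$, the node $c$ has smaller depth than $b$. Thus $v_b$ is an affine combination of points of $L$.

Suppose now that some $b\notin Q$ below $t$ has no witness. Let $R$ be the set of arcs of $Q$ below $b$. Every arc of $Q\setminus R$ conflicts with $b$, so
$$x(R)\le x_b\qquad\text{and}\qquad x(Q\setminus R)+x_b\le x_t$$
are valid inequalities of the form (8). Their sum is (8), so $F$ lies in the hyperplane $x(R)=x_b$. This hyperplane also contains $v_t$, and therefore $L\ne\mathbb R^{n+m}$. □

We begin with the inequalities of the model, treated in [7, Lemmas 3.2–3.5]. Note that a loop is never below another arc.

**Lemma 3.4** (Inequalities of the formulation). *Let $(i,j)\in A^0$.*

(a) *$x^i_j\ge0$ defines a facet if and only if $i\ne j$ or $D(i)=\{i\}$.*

(b) *$x^i_j\le1$ defines a facet if and only if $i=j$, $O(j)=\{j\}$ and no positive edge meets $j$.*

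(c) *Inequality (2) for $j$ defines a facet if and only if no positive edge meets $j$.*

(d) *For $i\neq j$, inequality (4) defines a facet if and only if no negative edge joins $j$ to $D(i)$.*

*Proof.* We apply Theorem 3.3.

(a) Take $t=(i,j)$ and $Q=\emptyset$. The criterion says that nothing is below $t$.

(b) Take $t=r$ and $Q=\{(i,j)\}$. If $i\ne j$, the loop $(i,i)$ has no witness. If $i=j$, the criterion says that no arc conflicts with $(j,j)$, which is the stated condition.

(c) Take $t=r$ and let $Q$ consist of the arcs with head $j$. If no positive edge meets $j$, then $(j,j)$ is a witness for every arc outside $Q$. If $pj\in E^+$, then $(p,p)$ has no witness, by (C2).

(d) Take $t=(i,i)$ and $Q=\{(i,j)\}$, and use (C1). □

**Lemma 3.5** (Strengthened positive-edge inequality). *For $ij\in E^+$ and $S\subseteq O(i)$, the inequality*
$$\sum_{p\in S}x^p_i+\sum_{q\in O(j)\setminus S}x^q_j\le1 \tag{9}$$
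*is valid for $P_{G,k}$. These inequalities dominate (6).*

*Proof.* The arcs in (9) conflict pairwise by ($*$). The choice $S=\{p\}$ dominates (6). □

### 3.1. Inequalities from cliques, cycles and stars

The next two theorems are the exact forms of the main facet results of [7].

**Theorem 3.6** (Negative-clique inequality). *Let $p\in V$ and let $K\subseteq D(p)\setminus\{p\}$ be a negative clique. The inequality*
$$\sum_{i\in K}x^p_i\le x^p_p \tag{10}$$
*is valid for $P_{G,k}$. It defines a facet if and only if $K$ is maximal among the negative cliques contained in $D(p)\setminus\{p\}$. In particular, it defines a facet if $K$ is a maximal negative clique of $G$.*

*Proof.* Apply Theorem 3.3 with $t=(p,p)$ and $Q=\{(p,i)\mid i\in K\}$. By (C1), these arcs conflict pairwise, and another child $(p,j)$ of $t$ has a witness exactly when $K\cup\{j\}$ is not a negative clique. □

**Theorem 3.7** (Positive-clique inequality). *Let $K$ be a positive clique. Let $S(j)\subseteq O(j)$, $j\in K$, be pairwise disjoint sets with union $S$. The inequality*
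$$\sum_{j\in K}\sum_{i\in S(j)}x^i_j\le1 \tag{11}$$
*is valid for $P_{G,k}$. It defines a facet if and only if all of the following hold:*

(i) *$K$ is a maximal positive clique;*

(ii) *$O(j)\subseteq S$ for every $j\in K$;*

(iii) *for every $(u,w)\in A$ with $u,w\notin K$, there is $j\in K$ such that either $uj,wj\notin E^+$, or $u\in S(j)$ and $wj\notin E^-$;*

(iv) *$j\in S(j)$ for every $j\in K$.*

*Proof.* Apply Theorem 3.3 with $t=r$ and $Q=\{(i,j)\mid j\in K,\ i\in S(j)\}$. These arcs have distinct tails, so they conflict pairwise by ($*$).

If $j\in K$ and $(j,j)\notin Q$, then every arc of $Q$ either is below $(j,j)$ or conflicts with it by ($*$). Hence (iv) is necessary. Assume (iv), and consider an arc $b=(u,w)\notin Q$.

*Case $u\in K$.* The loop $(u,u)$ is a witness.

*Case $u\notin K$, $w\in K$.* By ($*$), a witness must have tail $u$. By (C1), any arc of $Q$ with tail $u$ is a witness. So $b$ has a witness exactly when $u\in S$, which gives (ii).

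*Case $u,w\notin K$.* A witness $(i,j)$ with $i\ne u$ requires $uj,wj\notin E^+$, and for any such $j\in K$ the loop $(j,j)$ is a witness. An arc $(u,j)\in Q$ is a witness exactly when $u\ne w$ and $wj\notin E^-$. This gives (i) for the arcs with $u=w$ and (iii) for those with $u\ne w$. □

**Remark** (Comparison with [7]). Lemma 3.6 of [7] asserts that (10) defines a facet only if $K$ is maximal in all of $G$. Lemma 3.7 of [7] asserts that (11) defines a facet under (i), (ii) and the stronger form of (iii) that allows only the first alternative. It does not assume (iv), although the first row of its table uses it.

Both assertions fail for the connected graph with $V=\{1,2,3\}$, $E^-=\{13\}$ and $E^+=\{23\}$, for which $A=\{(1,2),(2,3)\}$.

- The inequality $x^2_3\le x^2_2$ defines a facet by Theorem 3.6, although the negative clique $\{3\}$ is contained in $\{1,3\}$.
- The choice $K=\{2,3\}$, $S(2)=\{1\}$, $S(3)=\{2,3\}$ meets the printed conditions and gives $x^1_2+x^2_3+x^3_3\le1$. This is the sum of the valid inequalities $x^1_2+x^2_2+x^3_3\le1$ and $x^2_3\le x^2_2$, so it does not define a facet.

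The second alternative in (iii) yields facets that the conditions of [7] do not cover. An example is $x^1_3+x^3_3+x^2_4+x^4_4\le1$ for the graph on four vertices with $E^+=\{13,34,24\}$ and $E^-=\emptyset$.

For the remaining families, [7, Lemmas 3.8–3.12] claims only validity. We prove it for completeness.

**Lemma 3.8** (Negative-positive-clique inequality). *Let $p\in V$, let $K^-\subseteq D(p)\setminus\{p\}$ be a negative clique, and let $K^+$ be a positive clique with $ij\in E^+$ for all $i\in K^-$ and $j\in K^+$. For pairwise disjoint sets $S(j)\subseteq O(j)\setminus\{p\}$, $j\in K^+$, the following inequality is valid for $P_{G,k}$:*
$$\sum_{i\in K^-}x^p_i+\sum_{j\in K^+}\sum_{i\in S(j)}x^i_j\le1 . \tag{12}$$

*Proof.* Two arcs of the first sum have the same tail and violate (C1), so they conflict. Any other two arcs of (12) conflict by ($*$). □

The proof for holes is that of [7], and it applies to any cycle.

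**Lemma 3.9** (Hole inequalities). *Let $H$ be a cycle with $h^+$ positive and $h^-$ negative edges. If $H\subseteq D(p)\setminus\{p\}$, then*
$$\sum_{j\in H}x^p_j\le\left\lfloor (|H|+h^+)/2\right\rfloor x^p_p \tag{13}$$
*is valid for $P_{G,k}$. If sets $S(j)\subseteq O(j)$, $j\in H$, are disjoint for consecutive vertices of $H$, then so is*
$$\sum_{j\in H}\sum_{i\in S(j)}x^i_j\le\left\lfloor (|H|+h^-)/2\right\rfloor . \tag{14}$$

*Proof.* Fix a solution. For (13) we may assume $x^p_p=1$, by (4). Each vertex of $H$ contributes at most $1$ to the left-hand side. The two ends of a negative edge together contribute at most $1$ to (13), and the two ends of a positive edge together contribute at most $1$ to (14). Sum over the edges of $H$, divide by two and round down. □

**Lemma 3.10** (1-edge negative cycle). *Let $C$ be a cycle with exactly one negative edge. Let $M$ be the set of vertices of $C$ that are not ends of this edge and are larger than both their neighbors on $C$. The following inequality is valid for $P_{G,k}$:*
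$$\sum_{j\in C}\sum_{i\in O(j)}x^i_j+\sum_{j\in M}x^j_j\le|C|-1 . \tag{15}$$

*Proof.* Fix a solution and let $R$ be the set of representatives in $M$. We must find $|R|+1$ uncovered vertices in $C$. The positive edges of $C$ form a path. It cannot be entirely covered, since the ends of the negative edge would then share a cluster. This settles the case $R=\emptyset$.

Both neighbors on $C$ of a vertex $j\in R$ are uncovered, since a covered one would lie in the cluster of $j$ and be smaller than $j$. If $R\neq\emptyset$, orient the path and take the predecessor of each vertex of $R$ together with the successor of the last one. □

**Lemma 3.11** (Positive-star inequality). *Let $p\in V$ and let $W$ be a set of vertices $j<p$ with $jp\in E^+$. For pairwise disjoint sets $S(j)\subseteq O(j)$, $j\in W$, the following inequality is valid for $P_{G,k}$:*
$$k\,x^p_p+(k-1)\sum_{j\in W}x^j_p+\sum_{j\in W}\sum_{i\in S(j)}x^i_j\le k . \tag{16}$$

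*Proof.* Fix a solution. The double sum counts each representative at most once, so it is at most $k$. This suffices if $p$ is uncovered. If $p$ is covered, all covered vertices of $W$ lie in its cluster. When $p$ is the representative there are no such vertices, and the left-hand side equals $k$. Otherwise $x^p_p=0$, and each of the two sums is at most $1$. □

The restriction $|W|\le k$ imposed in [7] is therefore unnecessary.

## 4. Conclusion

For $k\ge2$, the facet results of [7], with two corrections, follow from the identity $v_a\vee v_b=v_a+v_b-v_c$ in a tree of depth at most two. The same argument characterizes the negative-clique and positive-clique facets completely. The corrections concern only which inequalities define facets, so the validity of the cuts in the algorithm of [7] is unaffected. We have not examined when inequalities (13)–(16) define facets.
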